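\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\TRP}{TRP}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\ared}{ared}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dvg}{div}
\newcommand{\BVW}{\BV_W}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
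\newcommand{\calB}{\mathcal{B}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}

\title{A Short Convergence Proof for Domain Decomposition in\\
Integer Optimal Control with Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baraldi and Manns introduced a trust-region method for total variation
regularized integer optimal control that updates the control greedily on
overlapping patches, and proved that its limit points are stationary.
Their proof relies on covering theorems, on cutting sets of finite
perimeter along selected hypersurfaces, and on the strict convergence of
subsequences of the iterates.

We prove the full theorem without these tools. Our argument consists of
an upper bound on all predicted reductions, which can be read off from
the algorithm, and a pasting inequality, which follows from the
submodularity and lower semicontinuity of the total variation. All three
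outcomes of the algorithm are handled by the same passage to the limit,
and the patches may form any finite open cover.
\end{abstract}

\section{Introduction}
Fix $d \ge 1$, a bounded Lipschitz domain $\Omega \subset \R^d$, a weight
$\alpha > 0$, and a finite set $W = \{w_1 < \dots < w_M\} \subset \Z$.
For a functional $F : L^1(\Omega) \to \R$ that is bounded below, we study
the integer optimal control problem
\begin{equation}\label{eq:p}
\min_{w \in L^1(\Omega)}\ J(w) \coloneqq F(w) + \alpha \TV(w)
\quad\text{s.t.}\quad w(x) \in W \text{ for a.e.\ } x \in \Omega.
\tag{P}
\end{equation}
In applications, evaluating $F$ involves solving a differential equation,
and the total variation $\TV$ charges for the interfaces between the
level sets of the control.

Leyffer and Manns \cite{LM} approached \eqref{eq:p} with a trust-region
method whose subproblems linearize $F$ and retain both $\TV$ and the
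integrality constraint. They established stationarity of its limit points
for $d = 1$, and Manns and Schiemann \cite{MS} did so for $d \ge 2$.
Because the subproblems are expensive, Baraldi and Manns \cite{BM}
restricted them to overlapping patches and selected among the resulting
steps greedily. Their main result \cite[Theorem 5.8]{BM} says that this
decomposition preserves stationarity of the limit points. Later work
includes a trust-region analysis in metric spaces, applied to $d = 1$
without patches \cite{Manns}, and a variant with random patch selection
\cite{BMMS}. The latter article refers to \cite{BM} for the convergence
of the greedy method, and we know of no other proof.

The difficulty caused by the patches is that a function that improves on
a limit point is in general infeasible for the subproblems at nearby
iterates: it has the wrong values outside the patch. It must be pasted
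into the iterates, and pasting creates new interfaces. In
\cite[Lemma 5.2]{BM}, which adapts \cite[Theorem 21.14]{Maggi}, these
interfaces are computed from the Gauss--Green measures of the pasted
level sets and made small by selecting the cut with the coarea formula.
This construction enters two arguments by contradiction. One upgrades
weak-$^*$ convergence to strict convergence \cite[Lemma 5.7]{BM}. The
other excludes strict limits that are not stationary, based on
\cite[Lemma 5.3]{BM}. Each requires a localization to a patch, which is
obtained from the Vitali--Besicovitch covering theorem.

\subsection{Contribution}
We derive \cite[Theorem 5.8]{BM} from two observations.

First, the new interfaces need not be small. Pasting the limit of a
sequence into its members is the same as truncating them between two
fixed obstacles. By submodularity and lower semicontinuity, this does not
increase the total variation asymptotically, wherever the cut is made
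(Lemma~\ref{lem:paste}). The estimate controls a \emph{difference} of
total variations, which is all that the subproblems see. Strict
convergence is therefore not needed.

Second, every predicted reduction, on every patch and for every radius
$\Delta_k$, is at most a fixed multiple of the best accepted reduction
plus $O(\Delta_k^2)$ (Lemma~\ref{lem:pred}). We insert the pasted
functions and pass to the limit. The result is that local changes of a
limit point can lower its linearized objective only to second order, and
this is stationarity.

The proof uses no result of \cite{BM} and does not require the Lipschitz
regularity of the patches assumed there. Its external inputs are textbook
properties of $\BV$ and the first variation formulas behind the
definition of stationarity, which \cite{BM} also quotes.

Several ingredients have well-known origins. Our competitors have the
same form as those in \cite{BM}; the difference lies in how they are
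estimated. Combining submodularity with lower semicontinuity is a
familiar way to pass one-sided minimality to a limit; see
\cite[Proposition 2.8]{CN} for a stability result of this type. We use
the device once from each side. The Taylor estimate for rejected steps is
standard for trust-region methods \cite{CGT}, and partitions of unity are
standard in overlapping domain decomposition \cite{FLS,HL}.

\subsection{Structure of the remainder}
Section~\ref{sec:notation} lists the properties of the total variation
that we need. Stationarity is defined and localized in
Section~\ref{sec:stationarity}, and the algorithm is restated in
Section~\ref{sec:algorithm}. Section~\ref{sec:convergence} contains the
two lemmas and the convergence theorem. Appendix~\ref{sec:strict}, which
the theorem does not depend on, recovers strict convergence from the same
two lemmas.

\section{Notation}\label{sec:notation}
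We write $(g,u) = \int_\Omega gu \dd x$, $u \wedge v = \min\{u,v\}$, and
$u \vee v = \max\{u,v\}$. The characteristic function of a set $B$ is
$\chi_B$. For $u \in \BV(\Omega)$ and a Borel set $A \subset \Omega$, let
$\TV_A(u)$ be the variation of the distributional derivative of $u$ on
$A$. Thus $A \mapsto \TV_A(u)$ is a finite measure and
$\TV = \TV_\Omega$. Weak-$^*$ convergence in $\BV(\Omega)$ means
convergence in $L^1(\Omega)$ with bounded total variations. It is called
strict if the total variations converge to that of the limit.

The $W$-valued functions in $\BV(\Omega)$ form the set $\BVW(\Omega)$.
They are the functions $\sum_i w_i \chi_{E_i}$ for which
$E_1,\dots,E_M$ is a partition of $\Omega$ into sets of finite perimeter.
Finite unions and intersections preserve finite perimeter. Hence, if
$u, v \in \BVW(\Omega)$ and $B \subset \Omega$ has finite perimeter, then
$v\chi_B + u\chi_{\Omega\setminus B} \in \BVW(\Omega)$.

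The following facts hold for all open $U \subset \Omega$ and all
$u,v \in \BV(\Omega)$.
\begin{description}
\item[Compactness.] A sequence in $\BVW(\Omega)$ with bounded total
variations has a weakly-$^*$ convergent subsequence
\cite[Theorem 3.23]{AFP}. Every such limit lies in $\BVW(\Omega)$
because $W$ is closed.
\item[Lower semicontinuity.] $\TV_U$ is lower semicontinuous under
convergence in $L^1(\Omega)$ \cite[Remark 3.5]{AFP}.
\item[Locality.] If $u = v$ a.e.\ in $U$, then $\TV_A(u) = \TV_A(v)$ for
all Borel sets $A \subset U$.
\item[Submodularity.]
$\TV_U(u \vee v) + \TV_U(u \wedge v) \le \TV_U(u) + \TV_U(v)$.
This is the perimeter inequality
$P(E \cup E',U) + P(E \cap E',U) \le P(E,U) + P(E',U)$ for
$E = \{u > s\}$ and $E' = \{v > s\}$, integrated over $s \in \R$
\cite[Proposition 3.38 and Theorem 3.40]{AFP}.
\end{description}

For a set $E$ of finite perimeter, $\partial^* E$ denotes its reduced
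boundary in $\Omega$ and $n_E$ its outer unit normal. The boundary
divergence of a smooth vector field $\phi$ is
$\dvg_E \phi = \dvg \phi - n_E \cdot \nabla\phi\, n_E$, and $\Ha^{d-1}$
is the $(d-1)$-dimensional Hausdorff measure.

\section{Stationarity and Its Localization}\label{sec:stationarity}
In this section, $F : L^1(\Omega) \to \R$ is continuously Fr\'echet
differentiable, and $w = \sum_i w_i\chi_{E_i} \in \BVW(\Omega)$ is a
fixed point with $\nabla F(w) \in C(\bar\Omega)$. Up to a constant, the
objective with $F$ linearized at $w$ is
\[ m_w(v) \coloneqq (\nabla F(w), v) + \alpha \TV(v). \]

\subsubsection*{Stationarity and first variations}
\begin{definition}[{\cite[Definition 4.4]{MS}, \cite[Definition 3.1]{BM}}]
The point $w$ is \emph{stationary} if the linear functional
\[
S_w(\phi) \coloneqq \sum_{i<j} \int_{\partial^* E_i \cap \partial^* E_j}
\Big( (w_j - w_i) \nabla F(w)\, \phi \cdot n_{E_i}
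- \alpha |w_i - w_j| \dvg_{E_i} \phi \Big) \dd \Ha^{d-1}
\]
vanishes on $C_c^\infty(\Omega,\R^d)$.
\end{definition}

This definition comes from the classical first variation formulas
\cite[Theorem 17.5, Proposition 17.8, and Lemma 17.9]{Maggi}, which we
use in the following form \cite[Lemmas 3.3, 3.5, and 3.8]{MS}. Let
$\phi \in C_c^\infty(\Omega,\R^d)$. For small $|t|$, the map $I + t\phi$
is a diffeomorphism of $\Omega$, and
$v_t \coloneqq w \circ (I + t\phi)^{-1}$ lies in $\BVW(\Omega)$ and
equals $w$ outside $\supp\phi$. As $t \to 0$, one has
$\|v_t - w\|_{L^1} = O(|t|)$ and
\begin{align*}
\TV(v_t) - \TV(w) &= t \sum_{i<j} |w_i - w_j|
\int_{\partial^* E_i \cap \partial^* E_j} \dvg_{E_i}\phi \dd\Ha^{d-1}
+ O(t^2),\\
(g, v_t - w) &= t \sum_{i} w_i \int_{\partial^* E_i}
g\, \phi\cdot n_{E_i} \dd\Ha^{d-1} + o(|t|)
\qquad\text{for } g \in C(\bar\Omega).
\end{align*}
The setting of \cite{MS} is $d \ge 2$. For $d = 1$ the formulas are
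immediate: each of the finitely many jumps of $w$ moves from its position
$x$ to $x + t\phi(x)$, the total variation is unchanged, and
$\dvg_{E_i}\phi = 0$.

Up to $\Ha^{d-1}$-null sets, $\partial^* E_i$ is the disjoint union of
the interfaces $\partial^* E_i \cap \partial^* E_j$, $j \ne i$, on which
$n_{E_j} = -n_{E_i}$ \cite[Section 4.4]{AFP}. The formulas can thus be
summarized as
\begin{equation}\label{eq:variation}
m_w(w) - m_w(v_t) = t S_w(\phi) + o(|t|)
\quad\text{and}\quad
\|v_t - w\|_{L^1} = O(|t|).
\end{equation}

\subsubsection*{Localization to an open cover}
Stationarity is a local property simply because $S_w$ is linear. The next
lemma contains \cite[Theorem 3.5]{BM}.

\begin{lemma}\label{lem:local}
Let $\calB$ be a cover of $\Omega$ by open subsets. Then $w$ is
stationary if and only if $S_w$ vanishes on $C_c^\infty(B,\R^d)$ for
every $B \in \calB$.
\end{lemma}
\begin{proof}
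Necessity is clear. For sufficiency, let
$\phi \in C_c^\infty(\Omega,\R^d)$. Since $\supp\phi$ is compact, there
are finitely many $B_r \in \calB$ and $\theta_r \in C_c^\infty(B_r)$ with
$\sum_r \theta_r = 1$ on $\supp\phi$. Then
$S_w(\phi) = \sum_r S_w(\theta_r\phi) = 0$.
\end{proof}

\section{The Greedy Patch Algorithm}\label{sec:algorithm}
Our hypotheses are Assumptions 3.3 and 4.1 of \cite{BM}, together with
the standing lower bound on $F$.

\begin{assumption}\label{ass:main}
The set of patches $\calD$ is a finite cover of $\Omega$ by open subsets.
The functional $F : L^1(\Omega) \to \R$ is bounded below and continuously
Fr\'echet differentiable, and $L \ge 0$ satisfies
\[ \|\nabla F(u) - \nabla F(v)\|_{L^\infty} \le L \|u - v\|_{L^1} \]
for all $u, v \in L^1(\Omega)$ with values in $[w_1,w_M]$.
\end{assumption}

The subproblem at $u \in \BVW(\Omega)$ on the patch $D$ with radius
$\Delta > 0$ is
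\begin{equation}
\TRP(u,D,\Delta) \coloneqq \left\{
\begin{aligned}
\min_{v \in \BVW(\Omega)}\ &
(\nabla F(u), v - u) + \alpha\TV(v) - \alpha\TV(u)\\
\text{s.t.}\quad & \|v - u\|_{L^1} \le \Delta
\text{ and } v = u \text{ a.e.\ in } \Omega\setminus D.
\end{aligned}\right.
\tag{TRP}
\end{equation}
The point $v = u$ is feasible with value zero, and a minimizer exists by
compactness and lower semicontinuity. Given $\Delta_0 > 0$, put
$\Delta_k \coloneqq 2^{-k}\Delta_0$. The \emph{predicted reduction} at an
iterate $w^n$ is
\[ \pred^{n,k,D} \coloneqq
-\big(\text{optimal value of } \TRP(w^n,D,\Delta_k)\big). \]
It is defined for all $k \ge 0$ and $D \in \calD$, whether or not the
algorithm solves this subproblem. It is nonnegative and nonincreasing
in $k$.

Algorithm~\ref{alg} is Algorithm 1 of \cite{BM}. We describe the working
set of that article by calling patches \emph{active}, and we give names
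to the three branches. The convention $\max\emptyset = -\infty$ applies.

\begin{algorithm}[ht]
\caption{Trust-region method with greedy patch updates \cite{BM}}
\label{alg}
\textbf{Input:} $F$, $L$, $\calD$ as in Assumption~\ref{ass:main},
$\Delta_0 > 0$, $\sigma \in (0,1)$, $w^0 \in \BVW(\Omega)$.
\begin{algorithmic}[1]
\For{$n = 0,1,2,\dots$}
  \State Set $\calA \gets \emptyset$ and make all patches active.
  \For{$k = 0,1,2,\dots$, as long as some patch is active,}
    \For{each active patch $D$, in any order,}
      \State $\tilde w^{n,k,D} \gets$ a minimizer of
             $\TRP(w^n,D,\Delta_k)$.
      \State $\ared^{n,k,D} \gets J(w^n) - J(\tilde w^{n,k,D})$.
      \If{$\pred^{n,k,D} > 0$ and
          $\ared^{n,k,D} \ge \sigma \pred^{n,k,D}$}
        \State \emph{Accept:} add $(k,D)$ to $\calA$ and deactivate $D$.
      \ElsIf{$\pred^{n,k,D} > 0$ and
          $\max_{(k',D') \in \calA} \ared^{n,k',D'}
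           < \pred^{n,k,D} + L\Delta_k$}\label{ln:refine}
        \State \emph{Refine:} keep $D$ active for level $k+1$.
      \Else
        \State \emph{Drop:} deactivate $D$.
      \EndIf
    \EndFor
  \EndFor
  \State \textbf{if} $\calA = \emptyset$ \textbf{then return} $w^n$.
  \State $u \gets w^n$.
  \For{$(k,D) \in \calA$, in order of decreasing $\ared^{n,k,D}$,}
    \State $v \gets \tilde w^{n,k,D}\chi_D + u\chi_{\Omega\setminus D}$.
    \State \textbf{if} $J(v) < J(u)$ \textbf{then} $u \gets v$
           \textbf{else break}.
  \EndFor
  \State $w^{n+1} \gets u$.
\EndFor
\end{algorithmic}
\end{algorithm}

In iteration $n$, each patch is accepted at most once. Let $\delta_n > 0$
be the largest \emph{actual reduction} $\ared^{n,k,D}$ among the accepted
pairs, and set $\delta_n = 0$ if no pair is accepted. This makes sense
even if the loop over $k$ does not terminate. Whenever $w^{n+1}$ is
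produced, the first update of $u$ lowers $J$ by $\delta_n$ and further
updates can only lower it more. Hence
\begin{equation}\label{eq:descent}
0 < \delta_n \le J(w^n) - J(w^{n+1}).
\end{equation}

\section{Convergence Analysis of Algorithm~\ref{alg}}
\label{sec:convergence}
We begin with the cost of pasting. The following lemma does not involve
the algorithm.

\begin{lemma}\label{lem:paste}
Let $u^\ell, w, v \in \BVW(\Omega)$ with $u^\ell \to w$ in $L^1(\Omega)$.
Let $B \subset \Omega$ be an open set of finite perimeter, and let
$v = w$ a.e.\ outside a compact set $K \subset B$. Then
$v^\ell \coloneqq v\chi_B + u^\ell\chi_{\Omega\setminus B}$ converges to
$v$ in $L^1(\Omega)$, and
\[
\limsup_{\ell\to\infty} \big(\TV_U(v^\ell) - \TV_U(u^\ell)\big)
\le \TV_U(v) - \TV_U(w)
\qquad\text{for every open } U \subset \Omega.
\]
\end{lemma}
\begin{proof}
The convergence holds because $v = w$ outside $B$. Define obstacles
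$a \le w \le b$ in $\BVW(\Omega)$ by
\[
a \coloneqq w\chi_B + w_1\chi_{\Omega\setminus B},\qquad
b \coloneqq w\chi_B + w_M\chi_{\Omega\setminus B}.
\]
Truncating $u^\ell$ between them gives
\[
z^\ell \coloneqq (u^\ell \vee a) \wedge b
= w\chi_B + u^\ell\chi_{\Omega\setminus B}.
\]
We apply submodularity to the pairs $(u^\ell, a)$ and
$(u^\ell \vee a, b)$. Since $a \le b$, this yields
\begin{align*}
\TV_U(u^\ell \vee a) + \TV_U(u^\ell \wedge a)
&\le \TV_U(u^\ell) + \TV_U(a),\\
\TV_U(u^\ell \vee b) + \TV_U(z^\ell)
&\le \TV_U(u^\ell \vee a) + \TV_U(b).
\end{align*}
The sum of the two inequalities is
\begin{equation}\label{eq:lattice}
\TV_U(z^\ell) - \TV_U(u^\ell)
\le \big[\TV_U(a) - \TV_U(u^\ell \wedge a)\big]
+ \big[\TV_U(b) - \TV_U(u^\ell \vee b)\big].
\end{equation}
As $u^\ell \wedge a \to a$ and $u^\ell \vee b \to b$ in $L^1(\Omega)$,
lower semicontinuity shows that both brackets have nonpositive upper
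limit.

Finally, $v^\ell = z^\ell$ and $v = w$ on the open set
$\Omega\setminus K$, while $v^\ell = v$ and $z^\ell = w$ on the open set
$B \supset K$. Locality gives
\[
\TV_U(v^\ell) - \TV_U(z^\ell)
= \TV_{U\cap K}(v) - \TV_{U\cap K}(w)
= \TV_U(v) - \TV_U(w).
\]
Adding this identity to \eqref{eq:lattice} proves the claim.
\end{proof}

Only $U = \Omega$ is needed for the convergence theorem. The second lemma
records what the loop over $k$ achieves.

\begin{lemma}\label{lem:pred}
Let Assumption~\ref{ass:main} hold and put
$C \coloneqq L/(2(1-\sigma))$. Every iterate $w^n$ of
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:pred}
\pred^{n,k,D} \le \frac{\delta_n}{\sigma} + C\Delta_k^2
\qquad\text{for all } k \ge 0 \text{ and } D \in \calD.
\end{equation}
If the loop over $k$ does not terminate in iteration $n$, then
$\delta_n = 0$.
\end{lemma}
\begin{proof}
Suppose first that $D$ is refined at level $k$, so that
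$\ared^{n,k,D} < \sigma\pred^{n,k,D}$. With
$\tilde w = \tilde w^{n,k,D}$, the Lipschitz continuity of $\nabla F$ on
the segment from $w^n$ to $\tilde w$ gives
\[
(1-\sigma)\pred^{n,k,D} \le \pred^{n,k,D} - \ared^{n,k,D}
= F(\tilde w) - F(w^n) - (\nabla F(w^n), \tilde w - w^n)
\le \frac{L}{2}\Delta_k^2.
\]
Thus $\pred^{n,k,D} \le C\Delta_k^2$.

Otherwise, $D$ is accepted or dropped at some level $j \le k$. If it is
accepted, then $\sigma\pred^{n,j,D} \le \ared^{n,j,D} \le \delta_n$. If
it is dropped, then $\pred^{n,j,D} = 0$ or
$\pred^{n,j,D} + L\Delta_j \le \delta_n$. In each case
$\pred^{n,k,D} \le \pred^{n,j,D} \le \delta_n/\sigma$, which proves
\eqref{eq:pred}.

If the loop does not terminate, one of the finitely many patches is
refined at every level. Were $\delta_n$ positive, the test in
Line~\ref{ln:refine} and the first paragraph would give
$\delta_n < C\Delta_k^2 + L\Delta_k$ for all large $k$. This is
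impossible because $\Delta_k \to 0$.
\end{proof}

We can now prove the theorem of Baraldi and Manns.

\begin{theorem}[{cf.\ \cite[Theorem 5.8]{BM}}]\label{thm:main}
Under Assumption~\ref{ass:main}, the iterates $\{w^n\}_n$ of
Algorithm~\ref{alg} satisfy exactly one of the following statements.
\begin{enumerate}
\item There is a last iterate $w^N$, and for each $D \in \calD$ it solves
$\TRP(w^N,D,\Delta_k)$ for some $k$. It is stationary if
$\nabla F(w^N) \in C(\bar\Omega)$.
\item There is a last iterate $w^N$, and the loop over $k$ does not
terminate in iteration $N$. The point $w^N$ is stationary if
$\nabla F(w^N) \in C(\bar\Omega)$.
\item The sequence is infinite and has a weak-$^*$ accumulation point in
$\BV(\Omega)$. Every weak-$^*$ accumulation point $w$ lies in
$\BVW(\Omega)$, and it is stationary if $\nabla F(w) \in C(\bar\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{The three outcomes.}
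If the algorithm returns $w^N$, then $\calA$ is empty throughout
iteration $N$ and every patch $D$ is dropped at some level $k$. Since
$\max\emptyset = -\infty$, this requires $\pred^{N,k,D} = 0$, which means
that $w^N$ solves $\TRP(w^N,D,\Delta_k)$. Here $\delta_N = 0$ by
definition.

If the loop over $k$ does not terminate in iteration $N$, then
$\delta_N = 0$ by Lemma~\ref{lem:pred}. Some patch $D$ has
$\pred^{N,k,D} > 0$ for all $k$, so Outcome 1 is excluded.

In the remaining case the sequence is infinite. By \eqref{eq:descent},
both $\sum_n \delta_n$ and $\sup_n \alpha\TV(w^n)$ are at most
$J(w^0) - \inf F$. Hence $\delta_n \to 0$, and compactness shows that
weak-$^*$ accumulation points exist and lie in $\BVW(\Omega)$.

It remains to prove stationarity. Let $w$ be the last iterate or an
accumulation point, with $\nabla F(w) \in C(\bar\Omega)$. In all three
cases there are indices $n_\ell$ such that
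\[
u^\ell \coloneqq w^{n_\ell} \to w \text{ in } L^1(\Omega)
\quad\text{and}\quad \delta_{n_\ell} \to 0;
\]
in the first two, take $n_\ell = N$ for all $\ell$.

\textbf{Passage to the limit.}
Let $B$ be an open ball contained in a patch $D$. Let
$v \in \BVW(\Omega)$ equal $w$ outside a compact subset of $B$, with
$\|v - w\|_{L^1} < \Delta_0$. We claim that
\begin{equation}\label{eq:quadratic}
m_w(w) - m_w(v) \le 4C\|v - w\|_{L^1}^2.
\end{equation}
We may assume $v \ne w$ and choose $k$ with
$\|v - w\|_{L^1} < \Delta_k \le 2\|v - w\|_{L^1}$. The functions
$v^\ell$ of Lemma~\ref{lem:paste} equal $u^\ell$ outside $D$, and
$\|v^\ell - u^\ell\|_{L^1} \to \|v - w\|_{L^1} < \Delta_k$. For large
$\ell$, they are therefore feasible for $\TRP(u^\ell,D,\Delta_k)$, and
\eqref{eq:pred} gives
\[
(\nabla F(u^\ell), u^\ell - v^\ell)
+ \alpha\big(\TV(u^\ell) - \TV(v^\ell)\big)
\le \pred^{n_\ell,k,D}
\le \frac{\delta_{n_\ell}}{\sigma} + C\Delta_k^2.
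\]
The first term on the left tends to $(\nabla F(w), w - v)$, because
$\nabla F(u^\ell) \to \nabla F(w)$ in $L^\infty(\Omega)$. By
Lemma~\ref{lem:paste}, the lower limit of the second term is at least
$\alpha(\TV(w) - \TV(v))$. Thus $m_w(w) - m_w(v) \le C\Delta_k^2$, and
\eqref{eq:quadratic} follows.

\textbf{Stationarity.}
For $\phi \in C_c^\infty(B,\R^d)$ and small $|t|$, we can insert
$v = v_t$ into \eqref{eq:quadratic}. By \eqref{eq:variation}, this reads
$tS_w(\phi) + o(|t|) \le O(t^2)$. Since $t$ may have either sign,
$S_w(\phi) = 0$. The open balls that are contained in a patch cover
$\Omega$, so $w$ is stationary by Lemma~\ref{lem:local}.
\end{proof}

\begin{remark}
By Outcomes 1 and 2, an iterate with
$\nabla F(w^n) \in C(\bar\Omega)$ that is not stationary cannot be the
last one. The loop over $k$ then terminates with $\calA \ne \emptyset$,
which is the assertion of \cite[Theorem 5.4]{BM}.
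\end{remark}

\appendix
\section{Strict Convergence}\label{sec:strict}
Strict convergence is an intermediate step in \cite{BM} and is of
interest in itself. It follows from our two lemmas when the patches have
finite perimeter, as the Lipschitz patches of \cite{BM} do.

\begin{proposition}[{cf.\ \cite[Lemma 5.7]{BM}}]
Let Assumption~\ref{ass:main} hold, let all patches have finite
perimeter, and let $\{w^n\}_n$ be infinite. If a subsequence
$u^\ell = w^{n_\ell}$ converges weakly-$^*$ to $w$, then
$\TV(u^\ell) \to \TV(w)$ and $J(w^n) \to J(w)$.
\end{proposition}
\begin{proof}
Fix $D \in \calD$ and put
$z^\ell = w\chi_D + u^\ell\chi_{\Omega\setminus D}$. Since
$\|z^\ell - u^\ell\|_{L^1} \to 0$, for each $k$ the function $z^\ell$ is
eventually feasible for $\TRP(u^\ell,D,\Delta_k)$. We use \eqref{eq:pred}
and let first $\ell$ and then $k$ tend to infinity. This gives
$\limsup_\ell (\TV(u^\ell) - \TV(z^\ell)) \le 0$.

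Let $A \subset D$ be relatively closed in $\Omega$. Locality gives
$\TV_A(z^\ell) = \TV_A(w)$, so that
\[
\TV_A(u^\ell) - \TV_A(w)
= \big[\TV(u^\ell) - \TV(z^\ell)\big]
+ \big[\TV_{\Omega\setminus A}(z^\ell)
- \TV_{\Omega\setminus A}(u^\ell)\big].
\]
The second bracket also has nonpositive upper limit, by
Lemma~\ref{lem:paste} with $B = D$, $v = w$, and
$U = \Omega\setminus A$. Hence
$\limsup_\ell \TV_A(u^\ell) \le \TV_A(w)$.

The functions
$\theta_D \coloneqq \dist(\cdot,\R^d\setminus D)\big/
\sum_{D'\in\calD}\dist(\cdot,\R^d\setminus D')$
are continuous on $\Omega$ and sum to one. For $s > 0$, the set
$\{\theta_D \ge s\}$ is contained in $D$ and relatively closed in
$\Omega$. The layer cake formula and Fatou's lemma for uniformly bounded
integrands yield
\[
\limsup_{\ell\to\infty}\TV(u^\ell)
= \limsup_{\ell\to\infty}\sum_{D\in\calD}\int_0^1
\TV_{\{\theta_D\ge s\}}(u^\ell)\dd s
\le \sum_{D\in\calD}\int_0^1 \TV_{\{\theta_D\ge s\}}(w)\dd s
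= \TV(w).
\]
With lower semicontinuity we obtain $\TV(u^\ell) \to \TV(w)$. Since $F$
is continuous and $J(w^n)$ is decreasing, $J(w^n) \to J(w)$.
\end{proof}
\end{document}
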